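\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\me{\mathrm e}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\expit{\mathrm{expit}}
\def\dist{\mathrm{dist}}
\def\BP{\mathrm{BP}}
\def\MH{\mathrm{MH}}
\def\PL{\mathrm{PL}}
\def\CL{\mathrm{CL}}
\def\EBP{\mathrm{EBP}}
\def\EMH{\mathrm{EMH}}
\def\cE{\mathcal E}
\def\cB{\mathcal B}
\def\cR{\mathcal R}
\def\cT{\mathcal T}
\def\cI{\mathcal I}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}

\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{con}{Condition}

\begin{document}

\begin{center}
{\Large Robust and efficient inference in hazard probability and odds models on arbitrary time grids}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

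\paragraph{Abstract.}
Model-robust inference for the Breslow--Peto and weighted Mantel--Haenszel estimators has been justified for a fixed number of time intervals, with every risk set holding a positive fraction of the sample. We remove both restrictions. For bounded covariates and nondegenerate sandwich matrices, the studentized estimators are normal up to an error of order $L/\sqrt n$, on every time grid and under arbitrary misspecification. Here $L\le 2+\log n$ is one plus the expected final value of the Nelson--Aalen estimator. This rate cannot be improved. The upper bound also holds for pooled logistic regression and for Cox's conditional likelihood estimator, which thereby acquires a model-robust variance. Finally, we reweight the first two estimators so that they are efficient on every grid, while keeping exact conditional unbiasedness in the odds model.

\section{Introduction}

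Event times are recorded in days, months or years, and the choice of unit determines how many of them are tied. One study may contain early risk sets with hundreds of events, later ones with a single event, and final ones with only a few individuals. A theory of hazard regression should cover all of these at once. It should also allow the model to be wrong, since a model that holds for one time unit generally fails for another.

The available theory is of three kinds. The first concerns continuous time. Andersen \& Gill (1982) treat a correctly specified Cox (1972) model, and Lin \& Wei (1989) and Sasieni (1993) give limit theorems under misspecification. The second allows ties but assumes the model. Prentice \& Kalbfleisch (2003) study the Breslow--Peto estimator for mixed distributions, and Cho et al.~(2025) study grouping with shrinking intervals. Baer (2026) proves that Cox's conditional likelihood estimator and a profiled score estimator are efficient at a fixed distribution with finitely many mass points.

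The third kind, due to Tan (2019, 2020), allows both ties and misspecification. Propositions~1 and~3 of Tan (2020) give asymptotic normality and sandwich variances for the estimator of Breslow (1974) and Peto (1972) and for a weighted Mantel--Haenszel estimator. The grid is fixed, and survival beyond its last point has probability bounded away from zero. Tan raises the question of this last condition, and outlines a theory for growing grids only under a correct model. Under misspecification the contributions of the risk sets are not martingale differences, and errors that are negligible in one risk set may accumulate over many.

We prove finite-sample versions of these propositions with no condition on the grid, the ties or the tail of the follow-up time.
\begin{itemize}
\item For a class of estimating functions containing both of Tan's, the linear expansion has remainder $O_p(L/n)$ and the robust Wald statistic has normal approximation error $O(L/\sqrt n)$, where $L\le2+\log n$. The latter rate is attained (Propositions~\ref{pro:main} and~\ref{pro:sharp}). Tan's model-based variances are also valid on every grid.
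\item We give an efficient estimator in each model. In the odds model its estimating function remains exactly unbiased given the numbers of events, and its gain over the weighted Mantel--Haenszel estimator can be arbitrarily large (Propositions~\ref{pro:ebp} and~\ref{pro:emh}).
\item The pooled logistic and conditional likelihood estimators differ by $O_p(L/n)$, however many intercepts are fitted and whether or not the model holds. They share a simple robust variance (Proposition~\ref{pro:cl}).
\end{itemize}

The proof compares samples of sizes $n$ and $n-1$. The effect of deleting one individual can be summed over all risk sets by a telescoping argument that does not involve the grid. The jackknife (Quenouille 1956) and the inequality of Efron \& Stein (1981) turn these deterministic bounds into bounds on bias and variance. An inequality of Shao \& Zhang (2022) then gives the normal approximation.

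\section{Data and models}

Let $O_i=(Y_i,\delta_i,X_i)$, $i=1,\ldots,n$, be independent copies of $O=(Y,\delta,X)$, consisting of a follow-up time, an event indicator and a covariate vector in $\mathbb R^q$. The time $Y$ takes values in $t_0<t_1<\cdots<t_J$, with no events at $t_0$, and we may assume $P(Y\ge t_J)>0$. The grid and the distribution may depend on $n$ in any way. For $j=1,\ldots,J$, put $R_j=1\{Y\ge t_j\}$ and $D_j=1\{Y=t_j,\delta=1\}$, with values $R_{ji}$ and $D_{ji}$ for individual $i$. The $j$th risk set has $m_j=\sum_iR_{ji}$ members and $d_j=\sum_iD_{ji}$ events.

The hazard probability and odds models for $p_j(x)=P(D_j=1\mid R_j=1,X=x)$ are
\begin{align}
p_j(x)&=\exp(\gamma^*_{0j}+x^\T\gamma^*),\label{eq:prob}\\
p_j(x)&=\expit(\beta^*_{0j}+x^\T\beta^*),\label{eq:odds}
\end{align}
with unknown intercepts, where $\expit(u)=\me^u/(1+\me^u)$. Neither model is assumed unless we say so.

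Our bounds depend on the grid only through
\[
L=L_n=1+E\hat\Lambda,\qquad \hat\Lambda=\sum_{j=1}^J d_j/m_j,
\]
where $0/0=0$. We have $\hat\Lambda\le1+\log n$ for every sample (Lemma~\ref{lem:count}). Also
\[
E\hat\Lambda=\sum_jP(D_j=1\mid R_j=1)P(m_j>0)\le1+\log\{1/P(Y\ge t_J)\}.
\]
Thus $L$ is at most $2+\log n$, and it stays bounded if a positive fraction of the sample reaches the last risk set.

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_r$ for the $L^r$ norm, and $x^{\otimes2}=xx^\T$. For random vectors, $\dist(S,S')$ is the supremum of $|P(S\in A)-P(S'\in A)|$ over measurable convex sets $A$. The vector $Z$ is standard normal in $\mathbb R^q$.

\section{Inference on arbitrary time grids}

\noindent\textbf{Point estimation}.
Represent the $j$th risk set by the measure $\mu_j=\sum_iR_{ji}[z_{ji}]$, where $[z]$ is the unit mass at $z$ and $z_{ji}=(D_{ji},X_i)$. Its population version is $P_j=E\mu_j/n$. Write $\mu(g)$ for the integral of a function $g$ of $z=(D,X)$. We denote the coefficient by $\beta$ in both models, and put $w=\me^{X^\T\beta}$ and $\bar w=(1-D)w$. Our estimators are roots of
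\[
U(\beta)=\sum_{j=1}^Jf(\mu_j;\beta).
\]
The Breslow--Peto, weighted Mantel--Haenszel and pooled logistic estimators correspond to
\begin{align*}
f_\BP&=\{\mu(DX)\mu(w)-\mu(D)\mu(wX)\}/\mu(w),\\
f_\MH&=\{\mu(DX)\mu(\bar w)-\mu(D)\mu(\bar wX)\}/\mu(w),\\
f_\PL&=\mu\{(D-\pi_\theta)X\}.
\end{align*}
In the last line the intercept has been profiled out: $\theta=\theta(\mu;\beta)\in[0,1]$ is determined by
\begin{equation}\label{eq:theta}
\mu(\pi_\theta)=\mu(D),\qquad \pi_\theta=\theta w/s,\qquad s=1-\theta+\theta w .
\end{equation}

Consider finite measures on $\{0,1\}\times\{|x|\le M\}$. We call a vector or matrix function $f$ \emph{regular} if it has two properties.
\begin{itemize}
\item[(R1)] $f(c\mu;\beta)=cf(\mu;\beta)$ for $c\ge0$, and $f(\mu;\beta)=0$ whenever $\mu(D)=0$.
\item[(R2)] For $\mu\ne0$, $k\ge0$ and probability measures $Q_1,\ldots,Q_k$, the map $(u,\beta)\mapsto f(\mu+\sum_lu_lQ_l;\beta)$ is infinitely differentiable on $[0,\infty)^k\times\mathbb R^q$. Its value and partial derivatives at $u=0$ are jointly continuous in $(\mu,Q_1,\ldots,Q_k,\beta)$, with the weak topology on measures.
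\end{itemize}
The three functions above are regular, as verified in the Appendix. We write $f^{(k)}(\mu;z_1,\ldots,z_k)$ for $\partial^k/\partial u_1\cdots\partial u_k$ at $u=0$ with $Q_l=[z_l]$, suppressing $\beta$.

\head{Model-robust inference}
Define the following functions of $\beta$:
\begin{align*}
\Psi&=\sum_jf(P_j;\beta), & H&=-\partial\Psi/\partial\beta^\T, & \hat H&=-n^{-1}\partial U/\partial\beta^\T,\\
\phi(O)&=\sum_jR_jf'\{P_j;(D_j,X)\}, & G&=E\phi(O)^{\otimes2}, & \Sigma&=H^{-1}G(H^{-1})^\T,\\
\hat\phi_i&=\sum_jR_{ji}f'(\mu_j;z_{ji}), & \hat G&=n^{-1}\sum_i\hat\phi_i^{\otimes2}, & \hat\Sigma&=\hat H^{-1}\hat G(\hat H^{-1})^\T .
\end{align*}

\begin{con}\label{con}
For constants $M$ and $K\ge1$, we have $|X|\le M$, and $\Psi$ has a root $\bar\beta$ at which $|\bar\beta|$, $|H^{-1}|$ and $|G^{-1}|$ are at most $K$.
\end{con}

Unless an argument is shown, $\phi,H,G,\Sigma$ are evaluated at $\bar\beta$, and $\hat\Sigma$ at the estimator. Our main result is the following.

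\begin{pro}\label{pro:main}
Let $f$ be regular. There are constants $C$ and $\rho>0$, depending only on $(f,q,M,K)$, such that the following holds for every $n$, every grid and every distribution satisfying Condition~\ref{con}. On an event $\cE$ with $P(\cE^c)\le CL/n$, the function $U$ has exactly one root $\hat\beta$ in $\cB=\{\beta:|\beta-\bar\beta|\le\rho\}$, this root is within $\rho/2$ of $\bar\beta$, and $\hat\Sigma$ is positive definite. Let $\cT=\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\bar\beta)$, defined arbitrarily off $\cE$.
\begin{itemize}
\item[(i)] The point and variance estimators satisfy
\[
E\Big\{\Big|\hat\beta-\bar\beta-\frac1n\sum_iH^{-1}\phi(O_i)\Big|1_\cE\Big\}\le\frac{CL}n,\qquad
E\{|\hat\Sigma-\Sigma|1_\cE\}\le C\sqrt{\frac Ln}.
\]
\item[(ii)] $\dist(\cT,Z)\le CL/\sqrt n$.
\item[(iii)] The vector $b=\Sigma^{-1/2}H^{-1}EU(\bar\beta)$ satisfies $|b|\le CL$ and
\[
\dist(\cT,\,Z+b/\sqrt n)\le C\sqrt{L/n}.
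\]
\end{itemize}
\end{pro}

For $f_\BP$ and $f_\PL$, the function $U$ is the gradient of a concave function, so $\hat\beta$ is its only root. In general, $\hat\beta$ is the root nearest to any preliminary estimate within $\rho/4$ of $\bar\beta$. If $|\Psi|\ge\epsilon>0$ on $\{|\beta|\le K\}\setminus\cB$, then that set contains a root of $U$ with probability at most $C_\epsilon/n$.

\head{Sharpness}
The factor $L$ in (ii) is necessary. Each risk set can add a bias of order $d_j/m_j$ to $U$, and these biases need not cancel.

\begin{pro}\label{pro:sharp}
Let $f$ be $f_\BP$, $f_\MH$ or $f_\PL$. There are positive constants $K,c,J_0$ and, for each $J\ge J_0$, a distribution satisfying Condition~\ref{con} with $q=M=1$, such that for all $n\ge2^J$,
\[
cJ\le L\le J+1,\qquad |P(\cT>0)-1/2|\ge cL/\sqrt n .
\]
For $f_\PL$, these distributions satisfy model (\ref{eq:odds}).
\end{pro}

Taking $J=\lfloor\log_2n\rfloor$ shows that the worst error over all grids is of exact order $(\log n)/\sqrt n$. Two-sided inference is less affected. If $A=-A$, then $P(Z+v\in A)$ is even in $v$ and has bounded second derivatives. By (iii), symmetric Wald regions therefore have coverage error $O(\sqrt{L/n})$.

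\section{Inference in hazard probability models}

\noindent\textbf{Model-robust inference}.
Differentiation gives
\[
f'_\BP(\mu;z)=\{D-w\mu(D)/\mu(w)\}\{X-\mu(wX)/\mu(w)\}.
\]
Hence $\phi$ and $\hat\Sigma$ are those of Tan (2020, Proposition~1). Proposition~\ref{pro:main} justifies that procedure, unchanged, on every grid.

\head{Model-based inference}
Tan's model-based estimator $\hat V_{\rm b2}$ replaces $\hat G$ by the symmetric part of $n^{-1}\sum_j\sigma_\BP(\mu_j;\beta)$, where
\[
\sigma_\BP=\mu(w)^{-2}\mu\big[\bar w\{\mu(w)X-\mu(wX)\}\{\mu(D)X-\mu(DX)\}^\T\big].
\]
Its consistency as $J\to\infty$ is anticipated in Tan (2020, Proposition~2).

\begin{cor}\label{cor:bp}
Suppose that model (\ref{eq:prob}) holds, and that Condition~\ref{con} holds for $f_\BP$ at $\bar\beta=\gamma^*$. Then Proposition~\ref{pro:main} holds with $b=0$, for both the model-robust and the model-based variance estimator. In particular, $\dist(\cT,Z)\le C\sqrt{L/n}$.
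\end{cor}

\head{Efficient estimation}
For positive functions $a_j(x)$, put
\[
\cI[a]=\sum_jP_j\big[a_j\{X-P_j(a_jX)/P_j(a_j)\}^{\otimes2}\big].
\]
The likelihood is a product of Bernoulli factors for the $D_j$ and of nuisance factors for censoring and covariates. Projecting out the intercept scores gives the efficient information $\cI[p/(1-p)]$ in model (\ref{eq:prob}) and $\cI[p(1-p)]$ in model (\ref{eq:odds}).

The function $f_\BP$ omits the weight $1/(1-p_j)$ of the likelihood score. It can be restored in closed form. Fix $\epsilon\in(0,1)$ and a smooth positive function $g$ on $[0,\infty)$ that equals $1/(1-p)$ on $[0,1-\epsilon]$. Define
\[
f_\EBP=\mu(vDX)-\mu(vD)\mu(vwX)/\mu(vw),\qquad v=g\{w\mu(D)/\mu(w)\}.
\]

\begin{pro}\label{pro:ebp}
Suppose that model (\ref{eq:prob}) holds with $|X|\le M$ and $p_j(X)\le1-\epsilon$ for all $j$. Let $\cI=\cI[p/(1-p)]$, and suppose that $|\gamma^*|$ and $|\cI^{-1}|$ are at most $K$. Then Proposition~\ref{pro:main} applies to $f_\EBP$ with $\bar\beta=\gamma^*$ and $\Sigma=\cI^{-1}$.
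\end{pro}

Thus estimating the weights separately in each risk set costs nothing to first order, even if most risk sets have few events.

\section{Inference in hazard odds models}

\noindent\textbf{Model-robust inference}.
Here
\[
\mu(w)f'_\MH(\mu;z)=D\{\mu(\bar w)X-\mu(\bar wX)\}-\bar w\{\mu(D)X-\mu(DX)\}-wf_\MH(\mu).
\]
At $\mu=P_j$, the derivative is a rearrangement of the function $g_j$ in Tan (2020, Proposition~3). So Proposition~\ref{pro:main} extends that result to every grid as well.

\head{Model-based inference}
Tan's estimator $\hat\Sigma_{\rm b2}$ replaces $\hat G$ by the symmetric part of $n^{-1}\sum_j(\sigma_\MH+\sigma_0)(\mu_j;\beta)$, where
\begin{align*}
\sigma_\MH&=\mu(w)^{-2}\mu\big[w\{\mu(\bar w)X-\mu(\bar wX)\}\{\mu(D)X-\mu(DX)\}^\T\big],\\
\sigma_0&=\mu(w)^{-2}\iint(1-D)w\tilde D\tilde w(X-\tilde X)^{\otimes2}\,d\mu(z)\,d\mu(\tilde z).
\end{align*}

\begin{cor}\label{cor:mh}
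Suppose that model (\ref{eq:odds}) holds, and that Condition~\ref{con} holds for $f_\MH$ at $\bar\beta=\beta^*$. Then Proposition~\ref{pro:main} holds with $b=0$, for both the model-robust and the model-based variance estimator.
\end{cor}

\head{Efficient estimation given numbers of events}
With $\theta$ and $s$ as in (\ref{eq:theta}), define
\[
f_\EMH=\frac{\mu(DX/s)\,\mu(\bar w/s)-\mu(D/s)\,\mu(\bar wX/s)}{\mu(w/s^2)} .
\]
Its evaluation requires one monotone scalar equation and five sums over the risk set. Replacing $\theta$ by $0$ gives $f_\MH$.

\begin{pro}\label{pro:emh}
Suppose that model (\ref{eq:odds}) holds with $|X|\le M$.
\begin{itemize}
\item[(i)] For every $j$, $E\{f_\EMH(\mu_j;\beta^*)\mid d_j,R_{j1},\ldots,R_{jn},X_1,\ldots,X_n\}=0$.
\item[(ii)] Let $\cI=\cI[p(1-p)]$, and suppose that $|\beta^*|$ and $|\cI^{-1}|$ are at most $K$. Then Proposition~\ref{pro:main} applies to both $f_\EMH$ and $f_\PL$, with $\bar\beta=\beta^*$ and $\Sigma=\cI^{-1}$. For $f_\EMH$ we have $b=0$.
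\end{itemize}
\end{pro}

The gain over $f_\MH$ is unbounded. Let $J=1$, $R_1=1$ and $\beta^*_{01}=0$, with $X$ uniform on $[-1,1]$. By (\ref{eq:mh}) below, the weighted Mantel--Haenszel estimator has
\[
\Sigma=E\{\me^{\beta^*X}(X-\bar x)^2\}\big/\big[E\{p_1(X)(X-\bar x)^2\}\big]^2,\qquad \bar x=E(X\mid D_1=1).
\]
As $\beta^*\to\infty$, we have $\bar x\to1/2$, so $\Sigma$ is of order $\me^{\beta^*}/\beta^*$. In contrast, $\cI^{-1}$ is of order $(\beta^*)^3$.

Pairwise estimating functions of this type go back to Mantel \& Haenszel (1959), Davis (1985) and Liang (1987). For two samples, Tan (2019) derives optimal weights and cautions against estimating them in sparse tables. He \& Yan (2026) use the pairwise sum in $f_\EMH$, at the true risks, to bound the information lost by conditioning. Our addition is that the intercept can be fitted from the conditioning variables. This preserves exact unbiasedness and, by Proposition~\ref{pro:main}, gives efficiency on every grid. Unlike $f_\MH$, the function $f_\EMH$ does not reduce exactly to the partial likelihood score for untied data.

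\section{Comparison and extension}\label{sec:ext}

\noindent\textbf{Conditional likelihood and pooled logistic regression}.
Cox's conditional likelihood is the product over $j$ of $\prod_{i:D_{ji}=1}w_i/\sum_A\prod_{i\in A}w_i$, where $A$ ranges over the subsets of size $d_j$ of the $j$th risk set. Let $U_\CL$ be its score and $\hat\beta_\CL$ its maximizer.

\begin{pro}\label{pro:cl}
For every data set with $|X_i|\le M$ and every $\beta$,
\begin{equation}\label{eq:cl}
|U_\CL(\beta)-U_\PL(\beta)|\le2M(\me^{2M|\beta|}-1)\hat\Lambda .
\end{equation}
Suppose that Condition~\ref{con} holds for $f_\PL$. On an event of probability at least $1-CL/n$, the estimator $\hat\beta_\CL$ exists, is unique, and satisfies $|\hat\beta_\CL-\hat\beta_\PL|\le C\hat\Lambda/n$. With this event, Proposition~\ref{pro:main}(i)--(ii) holds for $\hat\beta_\CL$, where $\bar\beta,\phi,H,\Sigma,\hat\Sigma$ are computed from $f_\PL$.
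\end{pro}

The resulting robust variance involves no sums over subsets. With $\bar X=\mu(wX/s^2)/\mu(w/s^2)$, its ingredients are
\begin{equation}\label{eq:pl}
f'_\PL(\mu;z)=(D-\pi_\theta)(X-\bar X),\qquad
-\partial f_\PL/\partial\beta^\T=\mu\{\pi_\theta(1-\pi_\theta)(X-\bar X)^{\otimes2}\}.
\end{equation}
Asymptotic comparisons of conditional and unconditional probabilities in large strata are due to H\'ajek (1964) and Arratia et al.~(2005). Closeness of logistic and Cox regression for short intervals is also well known (Thompson 1977). Inequality (\ref{eq:cl}) needs neither large risk sets nor short intervals.

These results quantify the concern about pooled logistic regression in Tan (2020, Section~5). To first order, the number of intercepts is harmless. At the next order it matters even under a correct model. The normal approximation error can be of order $(\log n)/\sqrt n$ for $f_\PL$, whereas it is $O(\sqrt{(\log n)/n})$ for $f_\MH$ and $f_\EMH$.

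\head{General event times and time-dependent covariates}
Let $Y$ have any distribution on $[0,\infty)$. Let the covariate be a jointly measurable process with $|X(t)|\le M$; no smoothness in $t$ is needed. Form the risk sets at the observed times, using the current covariate values. Then $\Psi=\lim_nEU/n$ and $\phi(O_1)=\lim_n\hat\phi_1$ exist, the latter in $L^2$. With these definitions, Propositions~\ref{pro:main} and~\ref{pro:cl} hold with the same constants. This is proved in the Appendix.

\head{Unbounded covariates}
Return to a finite grid and time-independent $X$. The next result covers, for example, Gaussian covariates, with a slightly weaker rate.

\begin{pro}\label{pro:unb}
Let $f$ be $f_\BP$, $f_\MH$, $f_\PL$ or $f_\EMH$, and let $0<\epsilon<1/2$. There is $c=c(q,K,\epsilon)$ with the following property. If $|X|\le M$ is replaced in Condition~\ref{con} by $E\me^{c|X|}\le M$, then the root of $U$ nearest to $\bar\beta$ satisfies $\dist(\cT,Z)\le Cn^{-1/2+\epsilon}$, where $C$ depends only on $(q,M,K,\epsilon)$. For $f=f_\PL$, the same bound holds for $\hat\beta_\CL$.
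\end{pro}

\section{Conclusion}

Robust inference in hazard probability and odds models requires neither a fixed grid nor large final risk sets. Its accuracy is governed by the expected cumulative hazard over the observed follow-up, which is at most logarithmic in the sample size. Efficiency can be obtained on the same terms. The sharp rate is proved for bounded covariates of fixed dimension, and we do not claim that the rate $\sqrt{L/n}$ in Proposition~\ref{pro:main}(iii) is optimal. We have not studied estimated survival probabilities or numerical performance.

\section{Appendix: Technical details}

Throughout, $|\beta|\le K+1$, and $C$ denotes constants depending only on $(f,q,M,K)$. A superscript $(i)$ means that individual $i$ is deleted. We use the Efron--Stein inequality in the form $\var(F)\le\sum_iE(F-F^{(i)})^2$, valid whenever $F^{(i)}$ does not depend on $O_i$, and apply it coordinatewise.

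\head{Verification of regularity}
Property (R1) is immediate for all five estimating functions and for $\sigma_\BP$ and $\sigma_\MH$; note that $\mu(D)=0$ forces $\theta=0$. Apart from $\theta$, these functions are built by integration and smooth operations with positive denominators. The function $\pi_\theta$ is smooth for $\theta$ in a neighborhood of $[0,1]$, with $\pi_0=0$, $\pi_1=1$ and $\partial\pi_\theta/\partial\theta=w/s^2>0$. Hence (\ref{eq:theta}) has a unique solution, which is continuous in $(\mu,\beta)$. The implicit function theorem applies also when $\theta$ is $0$ or $1$. It shows that the derivatives of $\theta$ are polynomials in $1/\mu(w/s^2)$ and in integrals of continuous functions. This gives (R2).

If $f$ is regular, so are its derivatives in $\beta$. Every regular $f$ satisfies
\begin{equation}\label{eq:der}
|f^{(k)}(\mu;z_1,\ldots,z_k)|\le Cm^{1-k}\{D(z_1)+\cdots+D(z_k)+d/m\},\qquad 0\le k\le3,
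\end{equation}
where $m=\mu(1)>0$, $d=\mu(D)$, and $D(z)$ is the event indicator of $z$. To see this, take $m=1$ by homogeneity. By compactness, each derivative in (R2) is bounded over measures with mass in $[1/2,1]$. This proves (\ref{eq:der}) unless all $D(z_l)=0$ and $d\le1/2$. In that case write $\mu=\mu_0+dQ$, with $\mu_0(D)=0$ and $Q$ a probability measure. The function $u\mapsto f^{(k)}(\mu_0+uQ;z_1,\ldots,z_k)$ vanishes at $0$ by (R1), and has a bounded derivative on $[0,d]$.

\head{Sums over risk sets}
Put $r_i=\#\{l:Y_l\ge Y_i\}$, $\ell_i=1+\log(n/r_i)$, and
\[
a_{il}=\sum_jR_{ji}R_{jl}\,\frac{D_{ji}+D_{jl}+d_j/m_j}{m_j},\qquad a_i=a_{ii}.
\]

\begin{lem}\label{lem:count}
For every sample and every positive integer $k$,
\begin{gather*}
\sum_jR_{ji}d_j/m_j\le\ell_i,\qquad \frac1n\sum_i\ell_i^k\le\int_0^1(1-\log u)^k\,du,\\
a_i\le4/r_i,\qquad \sum_ia_i=3\hat\Lambda,\qquad \sum_{i,l}a_{il}^2\le24\hat\Lambda .
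\end{gather*}
In particular, $\hat\Lambda\le1+\log n$ and $Ea_i^2\le12L/n$. Moreover, $L_N\le L_n+\log(N/n)$ for $N\ge n$.
\end{lem}

\begin{proof}
If $Y_i=t_0$, the sums over $j$ for individual $i$ are empty. Otherwise let $Y_i=t_h$, so that $m_h=r_i$. For $j<h$ we have $d_j\le m_j-m_{j+1}$, and so
\[
d_j/m_j\le\log(m_j/m_{j+1}),\qquad d_j/m_j^2\le1/m_{j+1}-1/m_j .
\]
Sum these and add the term $j=h$. This gives the first inequality, and also $a_i=2\delta_i/r_i+\sum_jR_{ji}d_j/m_j^2\le4/r_i$. The bound on $\sum_i\ell_i^k$ holds because the $h$th smallest of the $r_i$ is at least $h$. Exchanging sums gives $\sum_ia_i=3\hat\Lambda$. Next, $a_{il}\le a_i$ if $Y_i<Y_l$, and $a_{il}=(a_i+a_l)/2$ if $Y_i=Y_l$. Hence $\sum_{i,l}a_{il}^2\le2\sum_ir_ia_i^2\le8\sum_ia_i$.

Finally, $\hat\Lambda=\sum_i\delta_i/r_i$. Let $S(y)=P(Y\ge y)$. Given $O_1$, the variable $r_1-1$ is binomial with parameters $n-1$ and $S(Y_1)$. Thus $E\hat\Lambda=\sum_{h=1}^nE[\delta\{1-S(Y)\}^{h-1}]$. The $h$th term is at most the probability that $Y_1$ is strictly the largest of $Y_1,\ldots,Y_h$, which is at most $1/h$.
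\end{proof}

\begin{lem}\label{lem:lin}
Let $f$ be regular and $|X|\le M$. Evaluate all quantities at a fixed $\beta$, and put $\cR=U-\sum_i\phi(O_i)$. Then $E\phi=\Psi$, $\|\phi\|_6\le C$, and
\begin{gather}
|E\cR|\le CL,\qquad \|\cR-E\cR\|_2\le C\sqrt L,\qquad \|\cR-\cR^{(i)}\|_2\le C\sqrt{L/n},\label{eq:R}\\
\|U-n\Psi\|_2\le C\sqrt n,\qquad \|U-U^{(i)}\|_2\le C,\label{eq:U}\\
\|\hat G-G\|_2\le C\sqrt{L/n},\qquad \|n\hat G-(n\hat G)^{(i)}\|_2\le C\sqrt L .\label{eq:G}
\end{gather}
For every sample, $U/n$, $\hat H$ and $\hat G$ are bounded by $C$ and are $C$-Lipschitz in $\beta$.
\end{lem}

\begin{proof}
\emph{Deletion bounds.} Consider one risk set $\mu=\sum_{l=1}^m[z_l]$. Euler's identities for homogeneous functions give
\begin{equation}\label{eq:euler}
\sum_lf'(\mu;z_l)=f(\mu),\qquad \sum_lf''(\mu;z_i,z_l)=0 .
\end{equation}
In particular, $\sum_i\hat\phi_i=U$. We claim that, for $l\ne i$,
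\begin{gather}
|\hat\phi_i|\le C\ell_i,\qquad |U-U^{(i)}-\hat\phi_i|\le Ca_i,\qquad |\hat\phi_i-\hat\phi_i^{(l)}|\le Ca_{il},\label{eq:del}\\
\Big|\sum_{l\ne i}(\hat\phi_i-\hat\phi_i^{(l)})\Big|\le Ca_i .\label{eq:del2}
\end{gather}
The first bound follows from (\ref{eq:der}) and Lemma~\ref{lem:count}. Risk sets with $m=1$ contribute nothing to the other three expressions. If $m\ge2$, the measures between $\mu-[z_l]$ and $\mu$ have mass at least $m/2$ and event mass at most $d$. Taylor's theorem and (\ref{eq:der}) with $k=2$ then give the rest of (\ref{eq:del}). With $k=3$ they give
\[
f'(\mu;z_i)-f'(\mu-[z_l];z_i)=f''(\mu;z_i,z_l)+O\big[\{D(z_i)+D(z_l)+d/m\}/m^2\big].
\]
Sum over $l\ne i$. By (\ref{eq:euler}), the leading terms add up to $-f''(\mu;z_i,z_i)$. The total is therefore $O[\{D(z_i)+d/m\}/m]$, and summing over risk sets proves (\ref{eq:del2}).

\emph{Changing the sample size.} Hold the distribution fixed, and put $\Psi_n=EU/n$ and $\phi_n(O_1)=E(\hat\phi_1\mid O_1)$ for a sample of size $n$. Summing the second bound in (\ref{eq:del}) over $i$ gives $|(n-1)U-\sum_iU^{(i)}|\le C\hat\Lambda$. Take expectations here, and conditional expectations in (\ref{eq:del2}). For $n\ge2$ we obtain
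\[
|\Psi_n-\Psi_{n-1}|\le\frac{CL_n}{n(n-1)},\qquad
\|\phi_n-\phi_{n-1}\|_2\le\frac{C\|a_1\|_2}{n-1}\le\frac{C\sqrt{L_n}}{n^{3/2}} .
\]
Since $L_N\le L_n\{1+\log(N/n)\}$, both sequences converge, and their limits satisfy $|\Psi_n-\Psi_\infty|\le CL/n$ and $\|\phi_n-\phi_\infty\|_2\le C\sqrt{L/n}$. The Efron--Stein inequality given $O_1$, followed by exchangeability, yields
\[
E|\hat\phi_1-\phi_n(O_1)|^2\le CE\sum_la_{1l}^2=\frac Cn\,E\sum_{i,l}a_{il}^2\le\frac{CL}n .
\]

To identify the limits, note that $\mu_j/n\to P_j$ weakly, almost surely. By (R1) and (R2), $U/n\to\Psi$ and $\hat\phi_1\to\phi(O_1)$ almost surely. Also $|U|\le C\sum_jd_j\le Cn$. Hence $\Psi_\infty=\Psi$ and $\phi_\infty=\phi$, so that
\begin{equation}\label{eq:rates}
|EU-n\Psi|\le CL,\qquad \|\hat\phi_i-\phi(O_i)\|_2\le C\sqrt{L/n}.
\end{equation}
From $E\hat\phi_1=\Psi_n$ we get $E\phi=\Psi$. Fatou's lemma and $E\ell_1^6\le C$ give $\|\phi\|_6\le C$.

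\emph{The remainder.} We have $\cR-\cR^{(i)}=(U-U^{(i)}-\hat\phi_i)+\{\hat\phi_i-\phi(O_i)\}$. Thus (\ref{eq:del}) and (\ref{eq:rates}) give the first and last bounds in (\ref{eq:R}), and the Efron--Stein inequality gives the middle one. Since $L\le C\sqrt n$, (\ref{eq:U}) follows.

\emph{The variance estimator.} By (\ref{eq:rates}), $|E\hat G-G|\le C\sqrt{L/n}$. By (\ref{eq:del}), the bound $a_{il}\le4$ and the Cauchy--Schwarz inequality,
\[
|n\hat G-(n\hat G)^{(i)}|\le C\ell_i^2+C\sum_l\ell_la_{il}\le C\ell_i^2+C\Big(n\sum_la_{il}^2\Big)^{1/2}.
\]
The right side has $L^2$ norm at most $C\sqrt L$. Another use of the Efron--Stein inequality proves (\ref{eq:G}). For the last assertion, apply $|U|\le Cn$ and $|\hat\phi_i|\le C\ell_i$ to $f$ and its derivatives in $\beta$, and use $\sum_i\ell_i^2\le Cn$.
\end{proof}

\head{Proof of Proposition~\ref{pro:main}}
Evaluate $\cR$ at $\bar\beta$, so that $E\cR=EU(\bar\beta)$. By Lemma~\ref{lem:lin} and Condition~\ref{con}, the eigenvalues of $\Sigma$ lie in $[1/C,C]$, and $|b|\le CL\le C\sqrt n$. Put
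\begin{gather*}
\xi_i=n^{-1/2}\Sigma^{-1/2}H^{-1}\phi(O_i),\qquad W=\sum_i\xi_i,\qquad B=1+|W|,\\
V=n^{-1/2}\{|n\hat H(\bar\beta)-nH|+|n\hat G(\bar\beta)-nG|\}.
\end{gather*}
Define $V^{(i)}$ by deleting individual $i$ from the sums $n\hat H$ and $n\hat G$. Rosenthal's inequality, (\ref{eq:G}), and (\ref{eq:U}) applied to $\partial f/\partial\beta^\T$ give
\begin{equation}\label{eq:mom}
\|\xi_i\|_6\le Cn^{-1/2},\quad \|B\|_6\le C,\quad \|V\|_2\le C\sqrt L,\quad \|V-V^{(i)}\|_2\le C\sqrt{L/n}.
\end{equation}

\emph{The root.} Let $C_1\ge1$ be a Lipschitz constant for $\hat H$ and $\hat G$. Set $\rho=1/(4KC_1)$, $\eta=\rho/(4K)$ and
\[
\cE=\{|U(\bar\beta)|\le\eta n,\ V\le\eta\sqrt n\}.
\]
Markov's inequality for second moments gives $P(\cE^c)\le CL/n$. On $\cE$, both $|\hat H(\beta)-H|$ and $|\hat G(\beta)-G|$ are at most $1/(2K)$ throughout $\cB$. Hence $\hat\Sigma(\beta)$ has eigenvalues in $[1/C,C]$ there. Moreover, $\beta\mapsto\beta+H^{-1}U(\beta)/n$ maps $\cB$ into itself and is a contraction with factor $1/2$. It follows that $U$ has exactly one root in $\cB$, and that
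\begin{equation}\label{eq:inv}
|\beta-\beta'|\le2K|U(\beta)-U(\beta')|/n,\qquad \beta,\beta'\in\cB .
\end{equation}
In particular, $|\hat\beta-\bar\beta|\le2K\eta=\rho/2$.

\emph{Expansion.} Work on $\cE$. For any $\beta\in\cB$, put $u=\beta-\bar\beta$ and $e=|\cR-E\cR|+|U(\beta)|$. By (\ref{eq:inv}), $\sqrt n|u|\le C(B+e/\sqrt n)$. Because $|u|\le1$ and $V\le\sqrt n$, this implies
\[
n|u|^2\le C(B^2+e),\qquad \sqrt n|u|V\le C(BV+e).
\]
The Lipschitz and eigenvalue bounds give
\begin{gather*}
|nHu-U(\bar\beta)+U(\beta)|\le C(\sqrt n|u|V+n|u|^2),\\
|\hat\Sigma(\beta)-\Sigma|+|\hat\Sigma(\beta)^{-1/2}-\Sigma^{-1/2}|\le C(V/\sqrt n+|u|).
\end{gather*}
Consequently, for $\Omega$ equal to either $\Sigma$ or $\hat\Sigma(\beta)$,
\begin{equation}\label{eq:exp}
|\sqrt n\,\Omega^{-1/2}u-W-b/\sqrt n|\le Cn^{-1/2}\{e+B(B+V)\}.
\end{equation}

At $\beta=\hat\beta$, the right side is $\Delta=Cn^{-1/2}\{|\cR-E\cR|+B(B+V)\}$, which is defined on the whole sample space. Define $\Delta^{(i)}$ by substituting $\cR^{(i)}$, $W-\xi_i$ and $V^{(i)}$, keeping the constant $E\cR$. By (\ref{eq:R}), (\ref{eq:mom}) and H\"older's inequality,
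\begin{equation}\label{eq:Delta}
\|\Delta\|_{3/2}\le C\sqrt{L/n},\qquad \|\Delta-\Delta^{(i)}\|_{3/2}\le C\sqrt L/n .
\end{equation}
Part (i) follows from (\ref{eq:exp}) with $\Omega=\Sigma$ and from the bound on $|\hat\Sigma(\beta)-\Sigma|$.

\emph{Normal approximation.} We use Corollary~2.2 of Shao \& Zhang (2022). Let $\xi_i$ be centered functions of independent variables $O_i$, with $\sum_iE\xi_i^{\otimes2}=I_q$ and sum $W$. Let $S$ and $\Delta$ be statistics with $|S-W|1_\cE\le\Delta$, and let $\Delta^{(i)}$ not depend on $O_i$. Then
\[
\dist(S,Z)\le259\sqrt q\sum_iE|\xi_i|^3+2E(|W|\Delta)+2\sum_iE(|\xi_i||\Delta-\Delta^{(i)}|)+P(\cE^c).
\]
Take $S=\cT-b/\sqrt n$. By (\ref{eq:mom}) and (\ref{eq:Delta}), the right side is at most $C\sqrt{L/n}$, which proves (iii). Part (ii) follows from $\dist(Z+v,Z)\le|v|$.

For the remark on roots outside $\cB$, apply (\ref{eq:U}) and Markov's inequality on a finite net of $\{|\beta|\le K\}$, and use the Lipschitz property of $U/n$ and $\Psi$. \hfill$\Box$

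\head{Proof of Proposition~\ref{pro:sharp}}
Let $Q$ be a law of $(D,X)$ with $p(x)=Q(D=1\mid X=x)\le1/2$. Suppose that at $\bar\beta=\log2$,
\begin{equation}\label{eq:need}
f(Q)=0,\quad \partial f(Q)/\partial\beta<0,\quad Q\{Df'(Q;\cdot)^2\}>0,\quad
\nu:=\tfrac12\int f''(Q;z,z)\,dQ(z)\ne0 .
\end{equation}
Draw $X$ from its marginal under $Q$, with everyone at risk at $t_1$. At each $t_j$ with $j<J$, an individual at risk has an event with probability $p(X)$ and is censored with probability $1/2-p(X)$. At $t_J$ the event probability is again $p(X)$, and all others are censored. Then $P_j=2^{1-j}Q$. Hence $\Psi(\bar\beta)=0$, $H\ge-\partial f(Q)/\partial\beta$, and $G\ge E(D_1\phi^2)=Q\{Df'(Q;\cdot)^2\}$. So Condition~\ref{con} holds with $K$ free of $J$. For $n\ge2^J$, the count $m_j$ is binomial with mean at least $2^{J-j+1}$. This gives $cJ\le L\le J+1$.

Let $e_m=Ef(\mu)$, where $\mu$ consists of $m$ independent draws from $Q$. Lemma~\ref{lem:lin} with one interval shows that $|e_m|\le C$. By Taylor's theorem, (\ref{eq:der}) and (\ref{eq:euler}),
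\[
\sum_if(\mu-[z_i])-(m-1)f(\mu)=\frac1{2m}\sum_if''(\mu/m;z_i,z_i)+O(1/m).
\]
Take expectations and use (R2). This gives $e_{m-1}/(m-1)-e_m/m=\{\nu+o(1)\}/\{m(m-1)\}$, and summing to infinity shows that $e_m\to\nu$. Since $EU(\bar\beta)=\sum_jEe_{m_j}$, we obtain $EU(\bar\beta)/J\to\nu$ as $J\to\infty$, uniformly in $n\ge2^J$. Thus $cL\le|b|\le C\sqrt n$ for large $J$. Proposition~\ref{pro:main}(iii) now gives
\[
|P(\cT>0)-1/2|\ge(c'L-C\sqrt L)/\sqrt n
\]
for some $c'>0$, which suffices when $J_0$ is large.

It remains to find $Q$ satisfying (\ref{eq:need}). For $f_\BP$ and $f_\MH$, let the masses at $X=-1,0,1$ be proportional to $(1,0,1)$ on $D=1$ and $(a,1,1)$ on $D=0$, with a common normalizing constant. Take $a=7$ for $f_\BP$ and $a=4$ for $f_\MH$. Then $Q(DX)=0$, and $Q(wX)=0$ or $Q(\bar wX)=0$ respectively. This gives the first two requirements. The derivatives $f'(Q;z)$ are $(D-2w/9)X$ and $(10D-4\bar w)X/15$, which gives the third. In both cases the numerator of $f$ is a quadratic form in $\mu$ that vanishes at $Q$ and at point masses. Therefore
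\[
f(Q+u[z])=\frac{uQ(w)f'(Q;z)}{Q(w)+uw},\qquad \nu=-\frac{Q\{wf'(Q;\cdot)\}}{Q(w)} .
\]
The values of $Q\{wf'(Q;\cdot)\}$ are $1/66$ and $1/40$, so $\nu\ne0$.

For $f_\PL$, let $X$ be uniform on $\{0,1\}$, with $p(0)=1/3$ and $p(1)=1/2$. Model (\ref{eq:odds}) holds, and (\ref{eq:pl}) gives the first three requirements. With $v=p(1-p)$, differentiating (\ref{eq:pl}) yields
\[
f''(Q;z,z)=-\frac{2(D-p)v(X-\bar X)}{Q(v)}-\frac{(D-p)^2Q\{v(1-2p)(X-\bar X)\}}{Q(v)^2}.
\]
Hence $\nu=Q\{vp(X-\bar X)\}/Q(v)$. This is a weighted covariance of $p(X)$ and $X$, and is positive. \hfill$\Box$

\head{Proof of Proposition~\ref{pro:ebp}}
Let $\bar X_v=\mu(vwX)/\mu(vw)$. For any constant $\lambda$, we have $f_\EBP=\mu\{(D-\lambda w)v(X-\bar X_v)\}$. Take $\lambda=\me^{\gamma^*_{0j}}$. At $(P_j,\gamma^*)$, the residual $D-\lambda w=D-p_j$ has mean zero given $X$, and $v=1/(1-p_j)$. So $f_\EBP$ vanishes there, and derivatives of the factor $v(X-\bar X_v)$ contribute nothing. It follows that
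\[
f'_\EBP(P_j;z)=\frac{D-p_j}{1-p_j}(X-\bar X_v),\qquad H=\cI .
\]
The terms of $\phi$ are uncorrelated. Indeed, on $\{R_j=1\}$ the earlier terms are functions of $X$, while the $j$th has conditional mean zero. Adding their variances gives $G=\cI$. \hfill$\Box$

\head{Proof of Proposition~\ref{pro:emh}}
Let $I_1,\ldots,I_m$ indicate a random subset of size $d$, chosen with probability proportional to the product of its weights $w_i$. Exchanging two elements shows that
\begin{equation}\label{eq:swap}
w_lE\{I_i(1-I_l)\}=w_iE\{I_l(1-I_i)\}.
\end{equation}
This identity also underlies Tan (2020, Proposition~5). Under the conditioning in (i), the event indicators have this law and $\theta$ is constant. The numerator of $f_\EMH$ is then distributed as $\sum_{i,l}I_i(1-I_l)w_l(X_i-X_l)/(s_is_l)$. By (\ref{eq:swap}), the means of the terms $(i,l)$ and $(l,i)$ cancel. This proves (i), and hence $b=0$.

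For $0<\theta<1$ we have $1/s=(1-\pi_\theta)/(1-\theta)$ and $w/s=\pi_\theta/\theta$. Also $\mu\{D(1-\pi_\theta)\}=\mu\{(1-D)\pi_\theta\}$ by (\ref{eq:theta}). Therefore
\[
f_\EMH=\frac{\mu\{D(1-\pi_\theta)\}}{\mu\{\pi_\theta(1-\pi_\theta)\}}\,f_\PL .
\]
At $(P_j,\beta^*)$ we have $\pi_\theta=p_j$, so the ratio is $1$ and $f_\PL=0$. The two functions thus have the same value and first derivatives there. By (\ref{eq:pl}) and the orthogonality in the preceding proof, $H=G=\cI$. \hfill$\Box$

\head{Proof of Corollaries~\ref{cor:bp} and~\ref{cor:mh}}
Under model (\ref{eq:prob}), $f_\BP(\mu_j;\gamma^*)$ has mean zero given the risk set and covariates, because it is linear in the $D_{ji}$, whose means are proportional to $w_i$. Under model (\ref{eq:odds}), $f_\MH(\mu_j;\beta^*)$ has mean zero by (\ref{eq:swap}). So $b=0$ in both cases.

Let $\lambda_j$ be the exponential of the $j$th intercept, $\bar x_j=P_j(DX)/P_j(D)$ and $c_j=P_j(\bar w)/P_j(w)$. Under model (\ref{eq:prob}), $f'_\BP(P_j;z)=(D-p_j)(X-\bar x_j)$ and $\sigma_\BP(P_j)=P_j\{p_j(1-p_j)(X-\bar x_j)^{\otimes2}\}$. Under model (\ref{eq:odds}), $D-\lambda_j\bar w$ has conditional mean zero and variance $\lambda_jw$, and
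\begin{equation}\label{eq:mh}
\begin{gathered}
f'_\MH(P_j;z)=c_j(D-\lambda_j\bar w)(X-\bar x_j),\qquad H=\sum_jc_jP_j\{D(X-\bar x_j)^{\otimes2}\},\\
\sigma_\MH(P_j)=c_j^2\lambda_jP_j\{w(X-\bar x_j)^{\otimes2}\}.
\end{gathered}
\end{equation}
The terms of $\phi$ are again uncorrelated. Hence $G=\sum_j\sigma(P_j)$, with $\sigma=\sigma_\BP$ or $\sigma_\MH$ respectively.

The proof of Proposition~\ref{pro:main} uses only that $\hat G$ is symmetric, is Lipschitz in $\beta$, and satisfies (\ref{eq:G}) at $\bar\beta$. These properties hold for the symmetric part of $n^{-1}\sum_j\sigma(\mu_j)$, by Lemma~\ref{lem:lin} applied to the regular function $\sigma$. The extra term $\sigma_0$ and its derivative in $\beta$ are bounded by $Cd/m$. Their sums over risk sets are thus at most $C\hat\Lambda\le C(1+\log n)$. Deleting individual $i$ changes $\sum_j\sigma_0(\mu_j)$ by at most $C\ell_i$. So adding $\sigma_0$ preserves the required properties. \hfill$\Box$

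\head{Proof of Proposition~\ref{pro:cl}}
Risk sets with $d=0$ or $d=m$ contribute zero to both scores. For any other risk set, take $I_i$ as in (\ref{eq:swap}) and put $\alpha_i=EI_i$. Its contribution to $U_\CL-U_\PL$ is $\sum_i\{\pi_\theta(X_i)-\alpha_i\}X_i$. Let $\tau=\sum_lw_l(1-\alpha_l)$ and $\zeta_i=\sum_lw_l\cov(I_i,I_l)$. Summing (\ref{eq:swap}) over $l$ gives $\alpha_i\tau-\zeta_i=dw_i(1-\alpha_i)$, that is,
\[
\alpha_i-\pi_{\theta'}(X_i)=\frac{\zeta_i}{\tau+dw_i},\qquad \theta'=\frac d{\tau+d}.
\]
For $l\ne i$ we have $\cov(I_i,I_l)\le0$. This is Newton's inequality $E_{d-2}E_d\le E_{d-1}^2$ for the elementary symmetric polynomials of the other $m-2$ weights. Since also $\sum_l\cov(I_i,I_l)=0$, we get $|\zeta_i|\le(w_{\max}-w_{\min})\alpha_i$. Moreover, $\tau+dw_i\ge mw_{\min}$. Therefore
\[
\sum_i|\alpha_i-\pi_{\theta'}(X_i)|\le(\me^{2M|\beta|}-1)d/m .
\]
The differences $\pi_\theta(X_i)-\pi_{\theta'}(X_i)$ have a common sign, and their sum is $\sum_i\{\alpha_i-\pi_{\theta'}(X_i)\}$. Their absolute sum thus obeys the same bound. This proves (\ref{eq:cl}).

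For $f_\PL$, the matrix $H$ is positive definite by (\ref{eq:pl}) and Condition~\ref{con}. On $\cE$, the eigenvalues of $\hat H(\beta)$ are therefore at least $1/(2K)$ throughout $\cB$. On the boundary of $\cB$,
\[
(\beta-\bar\beta)^\T U_\PL(\beta)\le n\rho\eta-n\rho^2/(2K)=-n\rho\eta .
\]
Let $C_2\hat\Lambda$ bound (\ref{eq:cl}) on $\cB$. Intersect $\cE$ with $\{C_2\hat\Lambda<n\eta\}$, at a cost of at most $CL/n$ in probability. Then $(\beta-\bar\beta)^\T U_\CL(\beta)<0$ on the boundary. The conditional log likelihood is concave, so it has a maximizer and all maximizers lie in $\cB$. If there were two, analyticity would make it constant on the whole line through them. Hence $\hat\beta_\CL$ is unique. Since $|U_\PL(\hat\beta_\CL)|\le C_2\hat\Lambda$, inequality (\ref{eq:inv}) gives $|\hat\beta_\CL-\hat\beta_\PL|\le C\hat\Lambda/n$.

Finally, apply (\ref{eq:exp}) at $\hat\beta_\CL$, adding $Cn^{-1/2}\hat\Lambda$ to $\Delta$. Direct subtraction gives $|\hat\Lambda-\hat\Lambda^{(i)}|\le2a_i$. So $\|\hat\Lambda-\hat\Lambda^{(i)}\|_2\le C\sqrt{L/n}$, and $\|\hat\Lambda\|_2\le CL$ by the Efron--Stein inequality. The first bound in (\ref{eq:Delta}) becomes $CL/\sqrt n$, and the second is unchanged. Parts (i) and (ii) follow as before. \hfill$\Box$

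\head{General event times and time-dependent covariates}
Take the observed values of $Y$ as the grid. If a deletion removes a grid point, no event remains at that point. By (\ref{eq:der}), retaining it changes neither $U^{(i)}$ nor $\hat\phi_l^{(i)}$. Lemma~\ref{lem:count} and the deletion bounds therefore hold as stated, since they never compare covariates at different times. A fixed grid was used only to identify $\Psi_\infty$ and $\phi_\infty$, which now serve as the definitions. The derivatives of $\Psi_n$ converge uniformly in $\beta$, by the same argument applied to $\partial f/\partial\beta^\T$, so $H=\lim_nE\hat H$. The remaining steps are unchanged. \hfill$\Box$

\head{Proof of Proposition~\ref{pro:unb}}
For an integer $h\ge1$, replace $X$ by $X1\{|X|\le h\}$, and mark the resulting population quantities by a subscript $h$. Let $\kappa\ge2$ bound the derivatives in (R2) at probability measures, up to order four in $u$ and two in $\beta$. The constants in Lemma~\ref{lem:lin} and Proposition~\ref{pro:main}, including $1/\rho$, were obtained from $\kappa$ by finitely many sums, products and fixed powers. For the four functions considered, these derivatives are polynomials in integrals and reciprocal denominators, each at most exponential in $h$. The constant in (\ref{eq:cl}) is also at most exponential in $h$. Hence, with $(h,2K)$ in place of $(M,K)$, all these constants are at most $\me^{C_0h}$ for some $C_0=C_0(q,K)$.

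Let $\Gamma_h=(\Psi_h,H_h,G_h)$ and $\Gamma=(0,H,G)$, evaluated at $\bar\beta$. By Lemma~\ref{lem:lin}, the statistic $(U/N,\hat H,\hat G)$ computed from $N$ truncated observations is bounded by $C\me^{C_0h}$, and its mean is within $C\me^{C_0h}N^{-1/4}$ of $\Gamma_h$. The samples truncated at $h$ and at $h+1$ differ with probability at most $NM\me^{-ch}$. Taking $N=\lceil\me^{4ch/5}\rceil$ gives
\[
|\Gamma_{h+1}-\Gamma_h|\le C\me^{(C_0-c/5)h}.
\]
For each finite grid, $\Gamma_h\to\Gamma$ by dominated convergence when $c$ is large, because all integrands are bounded by multiples of $\me^{C'|X|}$ with $C'$ depending only on $K$. For $c\ge10C_0$, summation therefore gives $|\Gamma_h-\Gamma|\le C\me^{-ch/10}$.

Now take $c\ge20C_0/\epsilon$ and $h=\lceil20c^{-1}\log n\rceil$. We may assume that $n$ is large. Then $\me^{C_0h}\le Cn^\epsilon$ and $|\Gamma_h-\Gamma|\le Cn^{-2}$, and truncation alters the sample with probability at most $C/n$. The functions $H_h$ and $G_h$ are $Cn^\epsilon$-Lipschitz. The contraction argument, applied to $\Psi_h$, yields a root $\bar\beta_h$ within $Cn^{-2}$ of $\bar\beta$ at which Condition~\ref{con} holds with $(h,2K)$.

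Apply the proof of Proposition~\ref{pro:main} or~\ref{pro:cl} to the truncated sample. The root found there is the one nearest to $\bar\beta$, because $|\bar\beta_h-\bar\beta|<\rho/4$. Centering at $\bar\beta$ instead of $\bar\beta_h$ adds a constant of order at most $n^{-1}$ to $\Delta$. The resulting bound is $Cn^{-1/2+\epsilon}(2+\log n)$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. \hfill$\Box$

\vspace{.3in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.08in}
\item Andersen, P.K. and Gill, R.D. (1982) Cox's regression model for counting processes: A large sample study, {\em Annals of Statistics}, 10, 1100--1120.
\item Arratia, R., Goldstein, L., and Langholz, B. (2005) Local central limit theorems, the high-order correlations of rejective sampling and logistic likelihood asymptotics, {\em Annals of Statistics}, 33, 871--914.
\item Baer, B.R. (2026) Semiparametric efficient estimation of the Cox regression coefficient when there can be ties, arXiv:2608.11399.
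\item Breslow, N.E. (1974) Covariance analysis of censored survival data, {\em Biometrics}, 30, 89--99.
\item Cho, Y., Hong, Y., and Du, P. (2025) An accurate computational approach for partial likelihood using Poisson-binomial distributions, arXiv:2502.18715.
\item Cox, D.R. (1972) Regression models and life tables (with discussion), {\em Journal of the Royal Statistical Society}, Ser.~B, 34, 187--220.
\item Davis, L.J. (1985) Generalization of the Mantel--Haenszel estimator to nonconstant odds ratios, {\em Biometrics}, 41, 487--495.
\item Efron, B. and Stein, C. (1981) The jackknife estimate of variance, {\em Annals of Statistics}, 9, 586--596.
\item H\'ajek, J. (1964) Asymptotic theory of rejective sampling with varying probabilities from a finite population, {\em Annals of Mathematical Statistics}, 35, 1491--1523.
\item He, E. and Yan, Z. (2026) How much is lost by conditioning on the number of events? arXiv:2612.40759.
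\item Liang, K.-Y. (1987) Extended Mantel--Haenszel estimating procedure for multivariate logistic regression models, {\em Biometrics}, 43, 289--299.
\item Lin, D.Y. and Wei, L.J. (1989) The robust inference for the Cox proportional hazards model, {\em Journal of the American Statistical Association}, 84, 1074--1078.
\item Mantel, N. and Haenszel, W. (1959) Statistical aspects of the analysis of data from retrospective studies of disease, {\em Journal of the National Cancer Institute}, 22, 719--748.
\item Peto, R. (1972) Contribution to the discussion of Cox (1972), {\em Journal of the Royal Statistical Society}, Ser.~B, 34, 205--207.
\item Prentice, R.L. and Kalbfleisch, J.D. (2003) Mixed discrete and continuous Cox regression model, {\em Lifetime Data Analysis}, 9, 195--210.
\item Quenouille, M.H. (1956) Notes on bias in estimation, {\em Biometrika}, 43, 353--360.
\item Sasieni, P. (1993) Some new estimators for Cox regression, {\em Annals of Statistics}, 21, 1721--1759.
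\item Shao, Q.-M. and Zhang, Z.-S. (2022) Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms, {\em Bernoulli}, 28, 1548--1576; arXiv:2102.04923.
\item Tan, Z. (2019) Analysis of odds, probability, and hazard ratios: From 2 by 2 tables to two-sample survival data, arXiv:1911.10682.
\item Tan, Z. (2020) Consistent and robust inference in hazard probability and odds models with discrete-time survival data, arXiv:2012.03451.
\item Thompson, W.A., Jr. (1977) On the treatment of grouped observations in life studies, {\em Biometrics}, 33, 463--470.
\end{description}

\end{document}
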